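# Laws of Local Computation with Division: Classification for Regular Semirings and Undecidability for Max-Product Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Architectures for local computation with division are justified by laws, that is, by identities between expressions built from combination, marginalization and inversion. This paper studies the laws which semiring-valued potentials satisfy on all finite frames. It is first shown that a commutative semiring with $0\neq1$ whose potentials form a regular valuation algebra has the same laws as exactly one of three examples: relations, max-product potentials or probability potentials. The main result is that the laws of max-product potentials are undecidable, and not even recursively enumerable, already on three variables. No effective system of axioms can therefore describe them, and the correctness of a max-product architecture with division cannot be decided. Without division the problem is decidable. Two further results are derived. For strictly positive max-product potentials, the smallest domain size on which an expression can be evaluated can neither be computed nor approximated. For probability potentials on two variables, it is undecidable whether one expression bounds another on all finite frames.

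**Contents**

1. Introduction
2. Potentials with Division
3. Classification of Laws
4. Undecidability for Max-Product Potentials
5. Consequences for Local Computation
6. Conclusion

## 1 Introduction

The axioms of (Shenoy & Shafer, 1990) allow an inference algorithm to be proved correct once and then used in many formalisms. This method was extended to architectures with division in (Lauritzen & Jensen, 1997) and (Kohlas, 2003). The report (Pouly *et al.*, 2011) carries it out on covering join trees, with the aim of a fully generic theory. Its setting for unrestricted division is the *regular valuation algebra*. The examples it offers are probability potentials, idempotent algebras such as the relational algebra, and potentials over regular semirings, in particular those based on maximization and multiplication. These *max-product potentials* are used to find most probable configurations (Dawid, 1992). In logarithmic form they are the cost tables of dynamic programming and the ranking functions of (Spohn, 1988).

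The axioms suffice for the known architectures, but they do not exhaust the laws of the examples. A further law is a further way to rearrange a computation. One would therefore like to know how many different sets of laws occur, and which axioms must be added to obtain each of them. For potentials over commutative semirings with $0\ne1$ which induce regular valuation algebras, we show that there are exactly three sets of laws. Our main result is that for one of them, that of max-product potentials, the missing axioms cannot be supplied. The laws on three variables which hold on all finite frames form a $\Pi^0_1$-complete set. Every sound effective axiom system thus misses some of them.

Several related results should be mentioned. Without division, equivalence is decidable for relations (Chandra & Merlin, 1977) and for cost tables (Carbonnel *et al.*, 2022). On the negative side, validity in finite structures (Trakhtenbrot, 1950) and in real-valued predicate logic (Scarpellini, 1962) is not recursively enumerable, and the correspondence problem has been encoded in fuzzy description logics (Baader & Peñaloza, 2011). The one-variable logic of ordered abelian groups is treated in (Metcalfe & Tuyt, 2020). Implications between probabilistic identities are undecidable (Li, 2023; Ibeling *et al.*, 2024), and so are inequalities between sums of homomorphism counts or densities (Ioannidis & Ramakrishnan, 1995; Hatami & Norine, 2011). These undecidability results use premises, logical connectives or the pointwise sum of two expressions. A law of a valuation algebra has none of these. In particular, an inequality $\rho\le0$ cannot be rewritten as $\max(\rho,0)=0$, because pointwise maximum is not an operation. The main new step is a construction, called a *gate*, which turns our inequality into an identity by means of conditioning alone.

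Section 2 fixes the notions of term and law. Section 3 classifies the sets of laws, using classical tools of universal algebra. The main theorem is proved in Section 4. Section 5 draws the consequences for axiom systems, for the verification of architectures and for the optimization of domains, and transfers part of the argument to bounds on probability potentials.

## 2 Potentials with Division

### 2.1 Regular Semirings

All semirings in this paper are commutative and have a unit $1$ and an absorbing zero $0\neq1$. Each variable $X$ receives a finite non-empty *frame* $\Omega_X$. For a finite set $s$ of variables, $\Omega_s$ denotes the product of their frames. A *potential* over a semiring $A$ with *domain* $s$ is a mapping $\phi:\Omega_s\to A$. If $\psi$ has domain $t$ and $r\subseteq s$, then combination and marginalization are given by

$$(\phi\otimes\psi)(\mathbf x)=\phi(\mathbf x^{\downarrow s})\,\psi(\mathbf x^{\downarrow t}),\qquad \phi^{\downarrow r}(\mathbf x)=\sum_{\mathbf y\in\Omega_{s-r}}\phi(\mathbf x,\mathbf y). \tag{2.1}$$

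The potentials form a valuation algebra (Kohlas & Wilson, 2008). Its identity element $e$ has empty domain and value $1$. The algebra is *regular* if for all $\phi$ and $r\subseteq s$ there is a $\chi$ with domain $r$ such that $\phi=\phi^{\downarrow r}\otimes\chi\otimes\phi$.

Suppose that for each $a\in A$ the equation $aba=a$ has a solution $b$. Then there is a unique $a^{-1}$ with $aa^{-1}a=a$ and $a^{-1}aa^{-1}=a^{-1}$. We write $[a]$ for the idempotent $aa^{-1}$. Note that $0^{-1}=0$.

**Definition 1** *A semiring is* positive regular *if all its elements have inverses in this sense and, for all $a,b$,*

$$a\,[a+b]=a. \tag{2.2}$$

**Lemma 1** *The potentials over $A$ form a regular valuation algebra for all finite frames if, and only if, $A$ is positive regular.*

*Proof.* If $A$ is positive regular, take for $\chi$ the pointwise inverse of $\phi^{\downarrow r}$. Conversely, regularity of potentials with empty domain provides the inverses. A potential with the two values $a,b$ and $r=\emptyset$ gives $a=(a+b)ca$ for some $c$. This implies (2.2). □

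Condition (2.2) implies that $a+b=0$ forces $a=0$, which is the notion of positivity used in (Pouly *et al.*, 2011). That weaker condition would not do here. The chain $0<1<\infty$, with maximum as sum and also as product of non-zero elements, satisfies it but violates (2.2).

### 2.2 Terms and Laws

For every finite set of variables we take countably many *input symbols* with this domain. *Terms* are built from input symbols and $e$ by combination, marginalization and pointwise inversion. The *width* of a term is the largest number of variables in the domain of a subterm. A run of the Shenoy-Shafer, Lauritzen-Spiegelhalter or HUGIN architecture is a fixed sequence of these operations. Any such sequence unfolds into terms without a change of domains.

**Definition 2** *An equation $\sigma=\tau$ between terms with the same domain is a* law *of $A$ if both terms have the same value for all finite frames and all assignments of potentials over $A$ to the input symbols. The set of laws is denoted by $\mathcal L(A)$.*

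A law is *on $n$ variables* if all domains in it are subsets of one set of $n$ variables.

### 2.3 Three Examples

The following semirings are positive regular.

1. *Relations:* $\mathbb B=(\{0,1\},\max,\times)$. Combination is the natural join, marginalization is projection, and inversion has no effect.
2. *Max-product potentials:* $\mathbb M=(\mathbb R_{\ge0},\max,\times)$.
3. *Probability potentials:* $\mathbb P=(\mathbb R_{\ge0},+,\times)$.

Their laws differ. The equation $\phi\otimes\phi=\phi$ is a law of $\mathbb B$ but not of $\mathbb M$. The equation $(\phi\otimes\phi)^{\downarrow\emptyset}=\phi^{\downarrow\emptyset}\otimes\phi^{\downarrow\emptyset}$ is a law of $\mathbb M$ but not of $\mathbb P$.

## 3 Classification of Laws

As far as laws are concerned, the list of examples is complete.

**Theorem 1** *Let $A$ be a positive regular semiring. Exactly one of the following cases occurs.*

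1. *All $a\in A$ satisfy $a^2=a$. Then $\mathcal L(A)=\mathcal L(\mathbb B)$.*
2. *We have $1+1=1$, and $a^2\ne a$ for some $a$. Then $\mathcal L(A)=\mathcal L(\mathbb M)$.*
3. *We have $1+1\neq1$. Then $\mathcal L(A)=\mathcal L(\mathbb P)$.*

*Moreover, $\mathcal L(\mathbb P)\subsetneq\mathcal L(\mathbb M)\subsetneq\mathcal L(\mathbb B)$.*

### 3.1 Decomposition into Semifields

By a *semifield* we mean a semiring whose non-zero elements are closed under addition and form a group under multiplication. A structure theory of positive regular semirings is developed in (Vechtomov *et al.*, 1997). We need only the following fact, for which we give a direct proof.

**Lemma 2** *A positive regular semiring is a subdirect product of semifields.*

*Proof.* Every algebra is a subdirect product of subdirectly irreducible quotients (Birkhoff, 1944). Quotients are again positive regular, and the quotient maps preserve inverses because these are unique. So let $A$ be subdirectly irreducible, and let $f=f^2$. Consider the two congruences

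$$a\sim b\iff fa=fb,\qquad\qquad a\approx b\iff a+p=b+q\ \text{ for some }p,q\in fA .$$

Assume that both hold for $a,b$. Multiplying the second by $f$ shows that $r=fa+p=fb+q$. Hence $a+r=b+r$, and we call this element $c$. Since $r\in fA$, we have $ar=br$. Therefore

$$ac=a(b+r)=ab+br=b(a+r)=bc .$$

By (2.2), $a=a[c]=b[c]=b$.

The two congruences thus intersect in the identity relation, and one of them must be the identity relation itself. As $f\sim1$ and $f\approx0$, we obtain $f\in\{0,1\}$. So $[a]=1$ for all $a\ne0$, and by (2.2) a sum of non-zero elements is non-zero. □

### 3.2 Identities of Semifields

An *identity* of a semiring is a universally valid equation between expressions in $0$, $1$, sum, product and inverse.

**Lemma 3** *Let $F$ be a semifield.*

1. *$F$ satisfies all identities of $\mathbb P$. If $1+1\ne1$, it satisfies no others.*
2. *If $1+1=1$, then $F$ satisfies all identities of $\mathbb M$. If also $F\ne\{0,1\}$, it satisfies no others.*

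*Proof.* Prescribe which arguments of an expression are zero. The expression then reduces either to $0$ or to an expression without $0$ in the remaining arguments, and this reduction is the same in all semifields. It is therefore enough to compare identities on non-zero elements. Their group is torsion-free: if $a^n=1$, then $a$ fixes the non-zero element $1+a+\dots+a^{n-1}$, so $a=1$.

1. We argue as in (Berenstein *et al.*, 1996). By rules valid in all semifields, each expression without $0$ becomes a quotient $p/q$ of non-zero polynomials with natural coefficients. If $p/q=p'/q'$ on the positive reals, then $pq'=p'q$ as polynomials, and the identity holds in $F$.

   If the natural map $\mathbb N\to F$ is not injective, its image is finite. Then $1+1$ has finite order and equals $1$. So for $1+1\ne1$ the semifield contains $\mathbb Q_{\geq0}$, and its identities hold on the positive reals by continuity.

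2. The non-zero elements form an abelian lattice-ordered group with $+$ as join. An identity of the lattice-ordered group $\mathbb Z$ holds in all abelian lattice-ordered groups (Weinberg, 1963). The positive reals contain a copy of $\mathbb Z$, which gives the first claim. If $a\notin\{0,1\}$, then one of $1+a$ and $1+a^{-1}$ is strictly greater than $1$. Its powers form a copy of $\mathbb Z$ in $F$, which gives the second claim. □

*Proof of Theorem 1.* Decompose $A$ by Lemma 2. An identity holds in $A$ exactly if it holds in all factors. In case 1 all factors equal $\mathbb B$. In particular $1+1=1$, so the three cases are disjoint. In case 2 all factors satisfy $1+1=1$, and one of them differs from $\mathbb B$. In case 3 some factor satisfies $1+1\ne1$. By Lemma 3, $A$ has the identities of $\mathbb B$, $\mathbb M$ or $\mathbb P$ respectively.

For fixed frames, (2.1) translates an equation between terms into finitely many identities which do not depend on $A$. Semirings with the same identities thus have the same laws. The inclusions follow from Lemma 3 and $\mathbb B\subseteq\mathbb M$. They are strict by Section 2.3. □

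## 4 Undecidability for Max-Product Potentials

We now come to the main result. Recall that a set is $\Pi^0_1$-complete if its complement is a complete recursively enumerable set. It is then neither decidable nor recursively enumerable.

**Theorem 2** *The set of laws of $\mathbb M$ on three variables is $\Pi^0_1$-complete. This remains true if marginalizations are nested at most five deep, and also if only strictly positive inputs are admitted.*

Once the zero entries of the inputs are prescribed, the value of a term depends continuously on the other entries. An equation which fails therefore fails for rational tables, and the failing equations can be enumerated. It remains to prove hardness. We first express a known undecidable problem by an inequality in two variables, and then use a third variable to turn the inequality into a law.

### 4.1 Additive Notation

We take logarithms, so that potentials have values in $\mathbb R\cup\{-\infty\}$. We write $\phi+\psi$ for $\phi\otimes\psi$, $\phi-\psi$ for $\phi\otimes\psi^{-1}$, and $\max_Z\phi$ for the marginal which eliminates $Z$. Integer multiples abbreviate repeated combinations, with $0\phi=\phi-\phi$. The *support* of a potential is the set where it is finite. The inverse of $-\infty$ is $-\infty$, so inversion preserves supports.

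Let $R$ be a non-empty set of configurations. A potential with domain $s$ *lives on* $R$ if its support is the projection $R^{\downarrow s}$. This property passes to inverses and marginals. It also passes to a sum, provided that the domain of one summand contains the domains of the others. All sums in Sections 4.3 to 4.5 are of this kind. Conditions such as $\phi\geq0$ or $\phi=0$ refer to the support.

### 4.2 A Matrix Problem

An instance of the modified correspondence problem consists of pairs $(P_0,Q_0),\dots,(P_m,Q_m)$ of words over $\{1,2\}$. It is *solvable* if

$$P_0P_{i_1}\cdots P_{i_n}=Q_0Q_{i_1}\cdots Q_{i_n}$$

for some $n\geq0$ and $i_1,\dots,i_n\in\{1,\dots,m\}$. The solvable instances form a complete recursively enumerable set (Hopcroft & Ullman, 1979). We fix an instance and apply an encoding familiar from probabilistic automata (Paz, 1971).

Read a word as a number in base 3. Different words give different numbers. Represent a pair of words with values $a,b$ by the vector $(a^2,ab,b^2,a,b,1)$. Appending $(P_i,Q_i)$ changes $a$ and $b$ by affine maps with natural coefficients. It therefore multiplies the vector by a $6\times6$ matrix $T_i$ with natural entries. Let $\beta$ represent $(P_0,Q_0)$ and put $\alpha=(-1,2,-1,0,0,1)$. The product of $\alpha$ with the representing vector is $1-(a-b)^2$. Hence

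$$\alpha\cdot T_{i_n}\cdots T_{i_1}\beta\ \begin{cases}=1&\text{if }i_1,\dots,i_n\text{ is a solution,}\\ \le0&\text{otherwise.}\end{cases} \tag{4.1}$$

We use the maximum norm on $\mathbb R^6$ and its operator norm, and set $L=\sum_i\|T_i\|$ and $N=2L+1$.

### 4.3 An Inequality in Two Variables

Let $R\subseteq\Omega_Y\times\Omega_Z$ be non-empty. A *test system* consists of the following potentials, all living on $R$:

- the *data*, which are non-negative potentials $\lambda$ and $u_{ij}$ with domain $\{Y\}$ and $v_j$ with domain $\{Z\}$, for $1\le i\le m$ and $1\le j\le6$;
- the *links* $\kappa_0,\dots,\kappa_m$, which have domain $\{Y,Z\}$ and satisfy $\max_Y\kappa_0=0$ and $\max_Z\kappa_i=0$ for $i\ge1$.

We collect the data into vectors $u_i$ and $v$ with six components and put $q=\lambda\beta+\sum_iT_iu_i$. The components of $q$ are non-negative. For a link $\kappa$ and non-negative $\phi,\psi$ living on $R$, define

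$$\begin{aligned}\Delta(\kappa;\phi,\psi)={}&\max_{Y,Z}(\kappa+\phi-\psi)-\max_{Y,Z}(\kappa-\psi)\\ &+\max_{Y,Z}(\kappa+\psi-\phi)-\max_{Y,Z}(\kappa-\phi).\end{aligned} \tag{4.2}$$

Finally, let

$$\varepsilon=\sum_j\Delta(\kappa_0;Nv_j,q_j)+\sum_{i,j}\Delta(\kappa_i;u_{ij},v_j),\qquad \rho=\max_Z(\alpha\cdot v)-5\varepsilon . \tag{4.3}$$

All coefficients are integers, so $\rho$ is a term in the data and the links.

**Lemma 4**

1. *If all data are $0$, then $\rho=0$, whatever the links are.*
2. *If the instance is unsolvable, then $\rho\le0$ for every test system.*
3. *If the instance is solvable, there is an integer-valued test system with $R=\Omega_Y\times\Omega_Z$ and $\rho\geq1$. Both frames have at least two elements and contain an element $\bot$ at which all data are $0$.*

*Proof.* 1. This is immediate from (4.2) and (4.3).

2. The first line of (4.2) is non-negative because $\phi\geq0$. It is also at least $\phi-\psi$ at every point where $\kappa=0$, because $\max_{Y,Z}(\kappa-\psi)\le0$. The second line is symmetric. Hence $\Delta\geq0$, and

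$$|\phi-\psi|\le\Delta(\kappa;\phi,\psi)\quad\text{wherever }\kappa=0. \tag{4.4}$$

Let $K$ be the convex cone generated by all vectors $T_{i_n}\cdots T_{i_1}\beta$ with $n\geq0$. It contains $\beta$ and is mapped into itself by each $T_i$. By (4.1), $\alpha\cdot c\le0$ for all $c\in K$. Let $\delta$ be the largest distance from $K$ of a vector $v(z)$ with $z\in R^{\downarrow Z}$, and let $z$ attain it.

By the definition of links there is a $y$ with $\kappa_0(y,z)=0$, and there are $z_1,\dots,z_m$ with $\kappa_i(y,z_i)=0$. From (4.4),

$$\|Nv(z)-q(y)\|\le\varepsilon,\qquad\|u_i(y)-v(z_i)\|\le\varepsilon .$$

So each $u_i(y)$ has distance at most $\delta+\varepsilon$ from $K$. Since $\lambda(y)\geq0$, the vector $q(y)$ has distance at most $L(\delta+\varepsilon)$ from $K$. The vector $Nv(z)$ has distance $N\delta$. Therefore

$$(2L+1)\,\delta\le L(\delta+\varepsilon)+\varepsilon,$$

that is, $\delta\le\varepsilon$. The absolute values of the components of $\alpha$ add up to $5$. Hence $\alpha\cdot v\le5\delta\le5\varepsilon$ everywhere, and $\rho\le0$.

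3. Let $i_1,\dots,i_n$ be a solution. Take $\Omega_Y=\Omega_Z=\{\bot,0,\dots,n\}$ and define

$$\begin{aligned}v(r)&=N^{n-r}\,T_{i_r}\cdots T_{i_1}\beta&&(0\le r\le n),\\ u_{i_r}(r)&=v(r-1)&&(1\le r\le n),\\ \lambda(0)&=N^{n+1}.\end{aligned}$$

All other values of the data are $0$. Then $q(r)=Nv(r)$ for every $r$, including $\bot$. Every vector $u_i(y)$ equals some $v(z)$, since $v(\bot)=0$.

Let $H$ be an integer exceeding all entries of $Nv$, $q$ and the $u_i$. Put $\kappa_0(y,z)=0$ if $Nv(z)=q(y)$, and for $i\ge1$ put $\kappa_i(y,z)=0$ if $u_i(y)=v(z)$. Set all other values to $-H$. By the two observations just made, these are links. Every potential maximized in $\varepsilon$ is at most $0$, and equals $0$ at $(\bot,\bot)$. So $\varepsilon=0$ and $\rho\geq\alpha\cdot v(n)=1$. □

### 4.4 Gates

The value of $\rho$ may be strictly negative, so Lemma 4 does not yet give a law. We shall evaluate $\rho$ on a family of test systems indexed by a variable $X$, and maximize over $X$. The family must always contain a member with zero data, whatever the inputs are, while the other members must be unrestricted. The next construction achieves both.

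Let $h$ have domain $\{X,Z\}\cup s$, where $s$ contains neither $X$ nor $Z$, and let $\eta$ have domain $\{X\}$. The *gate* of $h$ with control $\eta$ and auxiliary variable $Z$ is

$$G=\max_Z\bigl(\kappa-\max_X(\kappa+\eta)\bigr),\qquad\text{where }\kappa=h-\max_Zh . \tag{4.5}$$

Its domain is $\{X\}\cup s$. If $\eta$ is read as a prior and $\kappa$ as the conditional of an observation $Z$, then $G$ is the largest gain in plausibility which an observation can bring to a value of $X$. A value which is already most plausible can gain nothing.

**Lemma 5**

1. *If $h$ and $\eta$ live on $R$ and $\eta\le0$, then $G$ lives on $R$ and $0\le G\le-\eta$.*
2. *Let $\Omega_X=\{0,1\}$, $\eta(0)=0$ and $\eta(1)=-H$. Let $\Omega_Z$ contain $\bot$ and some other element, and let $f:\Omega_s\to[0,H]$. Put $h(x,z,\mathbf a)=-f(\mathbf a)$ if $x=0$ and $z\ne\bot$, and $h=0$ otherwise. Then $G(0,\cdot)=0$ and $G(1,\cdot)=f$.*

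*Proof.* Write $\mu=\max_X(\kappa+\eta)$.

1. On $R$ we have $\kappa+\eta\le\mu\le0$. The left inequality gives $\kappa-\mu\le-\eta$, hence $G\le-\eta$. For $(x,\mathbf a)$ in the support of $G$, choose $z$ with $\kappa(x,z,\mathbf a)=0$. Then $G(x,\mathbf a)\geq-\mu(z,\mathbf a)\geq0$.

2. Here $\kappa=h$, and $\mu(z,\mathbf a)=\max(h(0,z,\mathbf a),-H)=h(0,z,\mathbf a)$. So $G(0,\mathbf a)=0$ and $G(1,\mathbf a)=\max_z(-h(0,z,\mathbf a))=f(\mathbf a)$. □

### 4.5 From the Inequality to a Law

*Proof of Theorem 2.* Take input symbols $g,h_0,\dots,h_m$ and one further symbol for each of the data, all with domain $\{X,Y,Z\}$. Let $o$ be the sum of the terms $h-h$ over all these symbols $h$. Its value is $0$ on the intersection $R$ of their supports and $-\infty$ elsewhere. In what follows, each symbol $h$ stands for the term $h+o$, which has support $R$. Define

$$\eta=\max_{Y,Z}g-\max_{X,Y,Z}g,\qquad\kappa_0=h_0-\max_Yh_0,\qquad\kappa_i=h_i-\max_Zh_i\quad(i\geq1).$$

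Let $\lambda$ and the $u_{ij}$ be the gates of their symbols with control $\eta$ and auxiliary variable $Z$. Let the $v_j$ be the gates of their symbols with control $\eta$ and auxiliary variable $Y$. Insert these terms into (4.3), so that $\rho$ has domain $\{X\}$, and put $\tau=\max_X\rho$. Marginalizations are nested five deep in $\tau$. We claim that

$$\tau=o^{\downarrow\emptyset} \tag{4.6}$$

is a law if, and only if, the instance is unsolvable.

If $R$ is empty, both sides are $-\infty$. Otherwise the right side is $0$. Fix $x\in R^{\downarrow X}$. By Lemma 5 the data are non-negative, so at $X=x$ they form, together with the links, a test system on $\{(y,z):(x,y,z)\in R\}$. There is an $x^*$ with $\eta(x^*)=0$. By Lemma 5 all data are $0$ at $x^*$, and by Lemma 4, $\rho(x^*)=0$. Thus

$$\tau\geq0\quad\text{whenever }R\ne\emptyset. \tag{4.7}$$

If the instance is unsolvable, then $\rho(x)\le0$ for all $x$ by Lemma 4. So $\tau=0$, and (4.6) is a law.

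If the instance is solvable, take the test system of Lemma 4 (3) and an integer $H$ bounding its data. Let $\Omega_X=\{0,1\}$, and let $g$ be $0$ for $X=0$ and $-H$ for $X=1$. Assign to $h_i$ the $i$-th link, independently of $X$. Choose the remaining inputs by Lemma 5 (2), so that the gates reproduce the data at $X=1$. Then $\tau\geq\rho(1)\geq1$, and (4.6) fails. These inputs are finite everywhere, that is, strictly positive in multiplicative notation. □

The term $\tau$ does not change when a constant is added to an input, and the counterexample has integer values. The theorem therefore also holds if the inputs are restricted to normalized possibility distributions in $[0,1]$ or, after a change of sign, to ranking functions with natural values.

### 4.6 Decidable Cases

The following simple observation shows that division is the source of the difficulty. Much finer results on terms without inversion are found in (Chandra & Merlin, 1977; Carbonnel *et al.*, 2022).

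**Lemma 6** *The laws of $\mathbb M$ without inversion, the laws of $\mathbb M$ on one variable, and all laws of $\mathbb B$ are decidable.*

*Proof.* For fixed frames the question is a sentence of real arithmetic, which is decidable. It suffices to bound the frames of a counterexample. Let $\sigma$ and $\sigma'$ together contain $\ell$ marginalizations, and assume $\sigma(\mathbf x)>\sigma'(\mathbf x)$.

If there is no inversion, descend through $\sigma$ starting from $\mathbf x$, and choose a maximizing extension at each marginalization. Restrict the frames to the values met in this way, keeping them non-empty. At most $\ell+1$ values remain in each. The value $\sigma(\mathbf x)$ is unchanged, and $\sigma'(\mathbf x)$ cannot increase. This also covers $\mathbb B$, where inversions may be deleted.

On one variable, every proper marginal is a scalar. Keep $\mathbf x$ and one maximizer for each proper marginalization in either term. Then all subterms retain their values. □

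Together with Theorems 1 and 2, this settles the decision problem for all positive regular semirings with idempotent addition.

**Corollary 1** *Let $A$ be positive regular with $1+1=1$. If multiplication is idempotent, then $\mathcal L(A)$ is decidable. Otherwise the laws of $A$ on three variables are $\Pi^0_1$-complete.*

## 5 Consequences for Local Computation

### 5.1 Axioms and Architectures

**Corollary 2** *Let $A$ fall under case 2 of Theorem 1. Already on three variables, the following holds.*

1. *No formal system with recursively enumerable axioms and rules proves exactly the laws of $A$.*
2. *No computable function of an equation bounds the frames needed to refute it.*
3. *It is undecidable whether a given term in $\phi_1,\dots,\phi_n$ computes $(\phi_1\otimes\dots\otimes\phi_n)^{\downarrow\emptyset}$ for all inputs on all finite frames.*

*Proof.* The proof of Theorem 1 shows that $A$ and $\mathbb M$ satisfy the same equations on each choice of frames. So let $A=\mathbb M$. A system as in the first statement would enumerate the laws, and a bound as in the second would decide them. For the third, let $\phi_1,\dots,\phi_n$ be the symbols of $\tau$ and let $\pi$ be the marginal in question. It is finite exactly if $R\neq\emptyset$. Hence $\pi\otimes\tau=\pi$ is a law exactly if (4.6) is one. □

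### 5.2 Smallest Domains

The purpose of local computation is to keep domains small. In this subsection, two terms are *equivalent* if they agree on all strictly positive max-product inputs on all finite frames. Let $w(\sigma)$ be the least width of a term equivalent to $\sigma$. The corresponding minimization problem for logical queries is studied in (Bova & Chen, 2014).

**Theorem 3** *For no $k\geq1$ can an algorithm distinguish the terms with $w(\sigma)=0$ from those with $w(\sigma)>k$. Consequently, for no function $F:\mathbb N\to\mathbb N$ is there an algorithm which always returns a number between $w(\sigma)$ and $F(w(\sigma))$.*

*Proof.* Put $n=k+2$ and take new variables $W,V_1,\dots,V_n$. Add $W$ to the domain of every symbol of $\tau$, and never eliminate it. This gives a term $\tau'$ with domain $\{W\}$, which is non-negative by (4.7). For $i<j$ take a new symbol $h_{ij}$ with domain $\{W,Z,V_i,V_j\}$. Let $G_{ij}$ be its gate with control $-\tau'$ and auxiliary variable $Z$, where $W$ plays the role of $X$. Define

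$$\sigma=\max_{W,V_1,\dots,V_n}\ \sum_{i<j}G_{ij}.$$

If the instance is unsolvable, then $\tau'=0$, and all $G_{ij}$ are $0$ by Lemma 5. So $\sigma$ is equivalent to $e$, and $w(\sigma)=0$.

Let the instance be solvable. Take $\Omega_W=\{0,1\}$. Give the symbols of $\tau'$ the value $0$ at $W=0$, and the values of the counterexample from Section 4.5 at $W=1$. Then $\tau'(0)=0$ and $\tau'(1)\geq1$. By Lemma 5 (2), any tables $f_{ij}$ on $\{V_i,V_j\}$ with values in $\{0,1\}$ determine inputs $h_{ij}$ for which $\sigma$ is the maximum of $\sum f_{ij}$.

We choose these tables by the parity construction of (Cai *et al.*, 1992). The frame of $V_i$ consists of the binary vectors $(a_j)_{j\ne i}$ with even sum. For a set $\theta$ of pairs from $\{1,\dots,n\}$, let

$$f_{ij}(a,b)=1\iff a_j+b_i\equiv\begin{cases}1&\text{if }\{i,j\}\in\theta\\0&\text{otherwise}\end{cases}\pmod2 .$$

Symbols not occurring in $\sigma$ receive the constant value $0$. Call the resulting assignment $I_\theta$. Under $I_\emptyset$ the zero vectors give $\sigma=\binom n2$. Under $I_{\{p\}}$, for a single pair $p$, the value is smaller, since adding up all the congruences would give $0\equiv1$.

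Adding $1$ to the components $j$ and $j'$ is a permutation of the frame of $V_i$. It carries $I_{\{\{i,j\}\}}$ into $I_{\{\{i,j'\}\}}$. Say that a pair *avoids* a domain $s$ if neither of its two variables belongs to $s$. If $p$ and $p'$ avoid $s$, then at most two such permutations, at variables outside $s$, carry $I_{\{p\}}$ into $I_{\{p'\}}$. Every term with domain $s$ thus has the same value under both.

We now show by induction that a term of width at most $k$ has the same value under $I_\emptyset$ and $I_{\{p\}}$ whenever $p$ avoids its domain. This is clear for input symbols and $e$, and it is preserved by combination and inversion. For a marginal, choose a pair $p'$ which avoids the domain of the argument. It exists because $n=k+2$. By induction the marginal has the same value under $I_\emptyset$ and $I_{\{p'\}}$, and by the previous paragraph also under $I_{\{p\}}$.

So no term of width at most $k$ with empty domain separates $I_\emptyset$ from $I_{\{p\}}$, whereas $\sigma$ does. Hence $w(\sigma)>k$. For the last assertion, take $k\geq F(0)$. □

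### 5.3 Bounds for Probability Potentials

Approximate inference often replaces a term by a cheaper one which bounds it, as in (Dechter & Rish, 2003). Lemma 4 shows that, in the presence of division, the validity of a bound is undecidable for ordinary sums too.

**Theorem 4** *Given two terms $\sigma,\sigma'$ on two variables with empty domain, it is $\Pi^0_1$-complete to decide whether $\sigma\le\sigma'$ for all probability potentials on all finite frames. The same holds if only strictly positive inputs are admitted.*

*Proof.* Failures again have rational witnesses. For hardness, take symbols with domain $\{Y,Z\}$, one for each link and each of the data. Give them a common support $R$ by means of $o$, and form the links, as in Section 4.5. For the data take the non-negative terms $\max_{Y,Z}h-\max_Zh$ or $\max_{Y,Z}h-\max_Yh$, according to the required domain. Then (4.3) defines a term $\rho$ with empty domain. The test system of Lemma 4 (3) arises in this way, since each of its data has minimum $0$.

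We return to multiplicative notation. Let $\rho_{\mathbb M}$ and $\rho_{\mathbb P}$ be the values of $\rho$ on the same tables, with maximization and with summation respectively. Let $\ell$ be the number of occurrences of marginalization in $\rho$. Over $\mathbb P$, the term $\nu=o^{\downarrow\emptyset}$ has the value $|R|$. We claim that $\rho\le\nu^\ell$ is valid over $\mathbb P$ exactly if the instance is unsolvable.

For $R=\emptyset$ both sides are $0$. Otherwise every marginalization adds at most $|R|$ non-zero numbers, and their sum lies between their maximum and $|R|$ times their maximum. Errors in the logarithm add up under combination and keep their size under inversion. By induction on the term,

$$|R|^{-\ell}\rho_{\mathbb M}\le\rho_{\mathbb P}\le|R|^{\ell}\rho_{\mathbb M}. \tag{5.1}$$

If the instance is unsolvable, then $\rho_{\mathbb M}\le1$ by Lemma 4, and so $\rho_{\mathbb P}\le\nu^\ell$. If it is solvable, there are strictly positive tables with $\rho_{\mathbb M}>1$. Raising all their entries to the power $j$ raises $\rho_{\mathbb M}$ to the power $j$ and leaves $R$ unchanged. For large $j$, the left inequality of (5.1) gives $\rho_{\mathbb P}>\nu^\ell$. □

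## 6 Conclusion

Over positive regular semirings, local computation with division obeys one of only three sets of laws. An architecture which is correct for probability potentials on all finite frames is correct over all these semirings. One which is correct for max-product potentials is correct over all those with idempotent addition. In this sense the generic approach loses very little.

It cannot, however, be completed to an axiomatic description of each instance. For max-product potentials, every sound effective axiom system misses laws on three variables. Moreover, on strictly positive inputs no algorithm can determine, even approximately, how local a computation can be made. These limits concern statements about all finite frames; for frames of a given size, the validity of an equation is decidable.

We have not determined whether the laws of max-product potentials on exactly two variables are decidable. The inequality of Section 4.3 needs only two variables, but our gates need a third. The decision problem for identities of probability potentials, as opposed to bounds, is not treated here.
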